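\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}[section]
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\E}{\mathbb{E}}
\allowdisplaybreaks

\begin{document}

\title{Optimal Tracking of Sample Path Causal Influence\\ in Time-Varying Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The sample path causal measure of Schamberg and Coleman assigns a level of influence to each time point of a pair of processes. We determine how accurately it can be estimated when the law of the processes changes over time. We give an online estimator that costs one pass of a hidden Markov filter plus logarithmic work per sample. Its error against the true measure is bounded on all time windows simultaneously, in terms of how well a Markov model with few parameter changes fits the window in question. No stationarity, mixing or positivity is assumed. For jointly Markov processes of length $n$ with $m$ change points and total drift $V$, we show that the minimax cumulative error is $\sqrt{n(m+1)}+n^{3/4}V^{1/4}$ up to logarithmic factors, and that the estimator attains it without knowing $m$ or $V$. Sums of the measure over windows can be estimated at the classical rate $n^{2/3}V^{1/3}$, so resolving single time points has a polynomial cost. We also find how the minimax error depends on the smallest transition probability and on the directed information.
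\end{abstract}

\section{Introduction}

Granger \cite{granger} proposed to judge the influence of a time series $Y$ on a time series $X$ by how much the past of $Y$ improves predictions of $X$. Directed information (DI) \cite{massey} and transfer entropy \cite{schreiber} express this improvement as an average over all histories. Schamberg and Coleman \cite{sc18,sc20} removed the average. Their measure is the relative entropy between two forecasts of the next sample, a \emph{complete} one that uses the past of $Y$ and a \emph{restricted} one that does not. The aim is to locate the individual moments of strong influence, in systems that may be changing, without choosing a window length. They noted that estimation in the time-varying setting remained unsolved.

The obstacle is the restricted forecast. Even if $(X,Y)$ is Markov, $X$ is in general a hidden Markov process with unbounded memory \cite{sc20}. The analysis in \cite{sc18} compares the estimate with a reference measure rather than the true one, and places assumptions on the realized predictions.\footnote{We do not use that analysis. Lemma 1 of \cite{sc18} does not hold along every sequence: on the all-zero sequence, the cumulative divergence from the reference $\mathrm{Bern}(1/2)$ to the add-one predictor has order $n\log n$, while the worst case regret is $O(\log n)$.} The convergence rates for DI in \cite{jiao} require stationarity and a Markov marginal. The tracking bound in \cite{oselio} assumes independent unbiased observations of a piecewise constant influence. Han, Jiang and Wu \cite{hjw} predict stationary $k$-state hidden Markov processes optimally by marginalizing a universal code. For a fixed output alphabet this takes time $n^{O(k^2)}$, and there is cryptographic evidence that no predictor seeing only the output can be efficient as $k$ grows \cite{hjw,mr}. Seeing the hidden states afterwards is known to help in episodic problems with a fixed model \cite{lee}. Our estimator does see $Y$, but it has a single path of a changing process, and it must keep what it sees from leaking into the restricted forecast.

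Here we solve the time-varying problem for finite alphabets, up to logarithmic factors. Theorem \ref{thm:main} gives an efficient estimator with a guarantee for the true measure, under an arbitrary law and on every window. For example, on a window where a fixed Markov model holds, the number of substantial errors is $O(\log^3n)$, whatever happened before the window. Theorem \ref{thm:minimax} shows that the estimator is minimax optimal under change points and drift, even among estimators that see the whole sample. The main idea is to update the fitted model so rarely that its entire trajectory has a short description. Such a trajectory carries little information about the path of $Y$, and can safely be used to drive a filter.

Several tools are borrowed. Bounding Hellinger error by description length goes back to \cite{bc,zhang}, and description length is used to control adaptive choices in \cite{dwork}. Rare updates appear in \cite{aps}, guarantees on all windows in \cite{hs,gll}, and our change detector is Page's test \cite{page}. The lower bound uses Assouad's method \cite{assouad}. Its exponent is related to Birg\'e's observation that Hellinger rates deteriorate when densities may vanish \cite{birge}.

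\section{The Causal Measure in Time-Varying Models}

Let $S_i=(X_i,Y_i,Z_i)$, for $1\le i\le n$ with $n\ge2$, take values in a finite set $\mc S=\mc X\times\mc Y\times\mc Z$ and have an arbitrary joint law $P$. Here $Z$ is side information, and we write $W_i=(X_i,Z_i)$. After padding the alphabets, we regard $S_i$ as a string of $w$ bits, of which the first $w_X\ge1$ encode $X_i$. For $i\le0$, $S_i$ is the zero string. The complete distribution, the restricted distribution and the causal measure \cite{sc18} are
\begin{equation}
p_i\triangleq P(X_i=\cdot\mid S^{i-1}),\qquad q_i\triangleq P(X_i=\cdot\mid W^{i-1}),\qquad C(i)\triangleq D(p_i\|q_i).
\end{equation}
The sum $\sum_i\E C(i)$ is the DI from the past of $Y$ to $X$, causally conditioned on $Z$. Logarithms are natural, $h^2(p,q)\triangleq\sum_x(\sqrt{p(x)}-\sqrt{q(x)})^2$, and $c$ denotes a positive constant that may change from line to line.

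Since $q_i=\E[p_i\mid W^{i-1}]$, we have $\E[p_i(x)/q_i(x)]\le1$ for each $x$, with $0/0=0$. Hence the local measure $\iota(i)\triangleq\log(p_i(X_i)/q_i(X_i))$ satisfies $\E e^{\iota(i)}\le|\mc X|$. It also satisfies $\E e^{-\iota(i)}\le1$ and $C(i)=\E[\iota(i)\mid S^{i-1}]$, so
\begin{equation}\label{moment}
\E C(i)^2\le\E\iota(i)^2\le|\mc X|+1.
\end{equation}

The following example shows why the measure can be harder to follow than the model itself.

\begin{example}\label{ex}
Let $X_i$ be a sign and let $Y_i=(U_i,R_i)$ be a pair of signs. Fix $0<\beta\le1/4$, $0<\nu\le\beta^2/16$ and numbers $|\eta_i|\le1/2$. Given the past, let the three signs be independent with means
\begin{equation*}
\E[X_i\mid S^{i-1}]=\beta R_{i-1}+\sqrt\nu\,U_{i-1},\qquad \E[U_i\mid S^{i-1}]=(1-\nu)U_{i-1}+\nu\eta_i,\qquad \E[R_i\mid S^{i-1}]=0.
\end{equation*}
Thus $R$ is a strong, fast cause and $U$ is a weak, slow one. Put $\pi_i=\E[U_i\mid X^i]$, so that $\pi_1=(1-\nu)U_0+\nu\eta_1$. For $i\ge2$, the sign $R_{i-1}$ is independent of $(U_{i-1},X^{i-1})$. The restricted mean of $X_i$ is therefore $\sqrt\nu\,\pi_{i-1}$, and Bayes' rule gives
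\begin{equation}\label{filter}
\pi_i=(1-\nu)\frac{\pi_{i-1}+\sqrt\nu X_i}{1+\sqrt\nu X_i\pi_{i-1}}+\nu\eta_i .
\end{equation}
Reversing the sign of $\eta_i=1/2$ changes the transition probabilities by at most $\nu$. We will see in Lemma \ref{lem:lower} that after $1/\nu$ steps it has moved $C(i)$ by an amount of order at least $\beta\sqrt\nu$.
\end{example}

We next describe the reference models. Fix a memory $d\ge1$. Each bit of $S_i$ has a \emph{context}, which is a prescribed function of $S_{i-d}^{i-1}$ and of the earlier bits of $S_i$. Different bit positions have disjoint sets of contexts, and $K$ is the total number of contexts. The finest choice gives all Markov chains of order $d$, with $K=(|\mc S|-1)|\mc S|^d$. Coarser choices give context trees and sparse networks.

A \emph{schedule} is an array $\theta=(\theta_i(k))\in[0,1]^{n\times K}$. It defines a law $Q_\theta$ under which a bit generated at time $i$ in context $k$ equals one with probability $\theta_i(k)$. A \emph{window} is a set $T=\{s+1,\dots,t\}$ with $0\le s<t\le n$. The misfit and the number of changes of $\theta$ on $T$ are
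\begin{equation}
G_T(\theta)\triangleq\sum_{i\in T}\log\frac{P(S_i\mid S^{i-1})}{Q_\theta(S_i\mid S^{i-1})},\qquad
m_T(\theta)\triangleq\#\{(i,k):\ i-1,i\in T,\ \theta_i(k)\ne\theta_{i-1}(k)\}.
\end{equation}
If the process follows $\theta$ during $T$, then $G_T(\theta)=0$. We do not assume that it follows any schedule.

\section{Estimation of the Causal Measure}

Define
\begin{equation*}
b\triangleq\lceil\log_2(4nw)\rceil,\qquad \Gamma\triangleq\{j2^{-b}:0<j<2^b\},\qquad \kappa\triangleq\log(nK2^b).
\end{equation*}
A \emph{grid schedule} is one with values in $\Gamma$. The estimator builds a grid schedule $\hat\theta$ by running the following binary search separately in each context $k$.
\begin{enumerate}
\item Keep a set of consecutive candidates in $\Gamma$, initially all of $\Gamma$. Its median $u$ is the current value $\hat\theta_i(k)$.
\item For each $u'\in\Gamma$ such that $|u'-u|$ is a power of two, keep a statistic $\Lambda_{u'}$, initially zero. When a bit is observed in context $k$, replace $\Lambda_{u'}$ by $\max(\Lambda_{u'},0)$ plus the log-likelihood ratio of $\mathrm{Bern}(u')$ to $\mathrm{Bern}(u)$ at that bit.
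\item If some $\Lambda_{u'}$ exceeds $5\kappa$, raise an \emph{alarm} and take the smallest such $u'$. Delete $u$ and all candidates on the opposite side of $u$ from $u'$. If no candidate remains, refill the set with $\Gamma$. From the next time step on, use the new median and fresh statistics.
\end{enumerate}
The candidate set has size $2^j-1$ for some $j$, so it is refilled after exactly $b$ alarms. The vector $\hat\theta_i$ depends only on $S^{i-1}$. We treat the realized schedule as if it had been fixed in advance, and report its causal measure:
\begin{equation}
\hat p_i\triangleq Q_\theta(X_i=\cdot\mid S^{i-1})\big|_{\theta=\hat\theta},\qquad
\hat q_i\triangleq Q_\theta(X_i=\cdot\mid W^{i-1})\big|_{\theta=\hat\theta},\qquad
\hat C(i)\triangleq D(\hat p_i\|\hat q_i).
\end{equation}
These quantities involve only $\hat\theta_1,\dots,\hat\theta_i$. The distribution $\hat q_i$ comes from the usual forward recursion for the posterior of $Y_{i-d}^{i-1}$, which is never restarted. Each sample costs $O(w(b+|\mc X||\mc Y|^{d+1}))$ arithmetic operations and context look-ups. Unlike the restricted predictor of \cite{sc18}, $\hat q_i$ depends on the past of $Y$, through $\hat\theta$.

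We will bound the error
\begin{equation*}
\mc E_T\triangleq\sum_{i\in T}\Big(\sqrt{\hat C(i)}-\sqrt{C(i)}\Big)^2 .
\end{equation*}
In this section all constants $c$ are absolute. We start with a stability property of relative entropy.

\begin{lemma}\label{lem:point}
Let $B\ge2$, and let $p,q,\hat p,\hat q$ be distributions on $\mc X$ with $p\le e^Bq$ and $\hat q\ge e^{-B}$. Put $g=(\sqrt q-\sqrt{\hat q})^2/\max(q,\hat q)$, a function with values in $[0,1]$. Then
\begin{equation}
\Big(\sqrt{D(\hat p\|\hat q)}-\sqrt{D(p\|q)}\Big)^2\le4B\,h^2(p,\hat p)+8h^2(q,\hat q)+8B\sum_xp(x)g(x).
\end{equation}
\end{lemma}

\begin{proof}
Let $\phi(u,v)=u\log(u/v)-u+v$. Then $D(p\|q)=\sum_x\phi(p(x),q(x))$ and $\phi(u,v)\ge(\sqrt u-\sqrt v)^2$. By the triangle inequality in $\ell^2$, the left side is at most
\begin{equation}\label{split}
2\sum_x\Big(\sqrt{\phi(\hat p,\hat q)}-\sqrt{\phi(p,\hat q)}\Big)^2+2\sum_x\Big(\sqrt{\phi(p,\hat q)}-\sqrt{\phi(p,q)}\Big)^2 .
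\end{equation}

For the first sum, write $\zeta=\log(u/v)$, so that $\phi=u(\zeta-1+e^{-\zeta})$. The bracket is at least $\zeta^2/2$ for $\zeta\le0$, and at least $\zeta^2/(2+\zeta)$ for $\zeta\ge0$. Hence
\begin{equation}\label{logsq}
u\log^2(u/v)\le2B\,\phi(u,v)\qquad\text{whenever }u\le e^Bv.
\end{equation}
For $u\ne v$, the derivative of $\sqrt\phi$ with respect to $\sqrt u$ is $\sqrt u\,\zeta/\sqrt\phi$. Integrating gives
\begin{equation}\label{lip}
\Big(\sqrt{\phi(u,v)}-\sqrt{\phi(u',v)}\Big)^2\le2B(\sqrt u-\sqrt{u'})^2\qquad\text{whenever }u,u'\le e^Bv.
\end{equation}

For the second sum, fix $x$, put $u=p(x)$, and let $z\le z'$ be the square roots of $q(x)$ and $\hat q(x)$ in increasing order. Then $g=(1-z/z')^2$. We claim that the summand is at most $4(z'-z)^2+4Bug$. This is clear if $u=0$, so let $u>0$. If $g>1/4$, the summand is at most the larger of the two values of $\phi$, hence at most $uB+z'^2$, and the claim follows. If $g\le1/4$, note that the derivative of $\sqrt\phi$ with respect to $\sqrt v$ has modulus $|v-u|/\sqrt{v\phi}\le1+\sqrt{u/v}$. The square root of the summand is then at most
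\begin{equation*}
z'-z+\sqrt u\log(z'/z)\le z'-z+2\sqrt{ug},
\end{equation*}
and the claim follows because $B\ge2$. Substituting the claim and \eqref{lip} into \eqref{split} proves the lemma.
\end{proof}

The next lemma is the key step. It shows that a schedule which fits the joint data and changes rarely has nearly the correct causal measure, even though it was chosen by looking at $Y$. For $\delta\in(0,1)$, define
\begin{gather*}
B\triangleq bw_X+\log\frac{2n|\mc X|}{\delta},\qquad
\tau_T(\theta)\triangleq\kappa\big(K+m_T(\theta)\big)+bwd+\log\frac{40n^2}{\delta},\\
H_T\triangleq G_T(\hat\theta)+5\tau_T(\hat\theta).
\end{gather*}

\begin{lemma}\label{lem:transfer}
With probability at least $1-\delta$, the following hold for every window $T$:
\begin{enumerate}
\item[(i)] $G_T(\theta)+2\tau_T(\theta)\ge0$ for every grid schedule $\theta$;
\item[(ii)] $\sum_{i\in T}\big(h^2(p_i,\hat p_i)+h^2(q_i,\hat q_i)\big)\le5H_T$ and $\mc E_T\le cBH_T$.
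\end{enumerate}
\end{lemma}

\begin{proof}
We use the following standard bound. Suppose that $\xi_i$ is adapted to a filtration and has conditional distribution $a_i$, and let $a_i'$ be any predictable distribution. The conditional mean of $\sqrt{a_i'(\xi_i)/a_i(\xi_i)}$ is $1-h^2(a_i,a_i')/2\le e^{-h^2(a_i,a_i')/2}$. Markov's inequality for the product shows that, except with probability $e^{-\tau}$,
\begin{equation}\label{hell}
\sum_{i\in T}h^2(a_i,a_i')\le\sum_{i\in T}\log\frac{a_i(\xi_i)}{a_i'(\xi_i)}+2\tau .
\end{equation}

Fix $T=\{s+1,\dots,t\}$ and a deterministic grid schedule $\theta$ on $T$. Write $G=G_T(\theta)$, $\tau=\tau_T(\theta)$ and $H=G+5\tau$. Let $Q$ be the law given by the schedule that equals $\hat\theta$ up to time $s$ and $\theta$ on $T$. This law is determined by $S^s$. Let $p_i^\theta$ and $q_i^\theta$ be its complete and restricted distributions. Let $Q^\circ$ be the deterministic law obtained by using the value $1/2$ up to time $s$ instead. We also need an intermediate observer, who has seen $Y$ only up to time $s$:
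\begin{equation*}
\mc G_i\triangleq\sigma(S^s,W^i),\qquad q_i'\triangleq P(X_i=\cdot\mid\mc G_{i-1}).
\end{equation*}
For $i\in T$, both $q_i$ and $q_i^\theta$ are $\mc G_{i-1}$-measurable. All sums over $i$ below run over $T$.

\emph{The complete distribution.} Apply \eqref{hell} with $\xi_i=S_i$. Since marginalization decreases $h^2$, except with probability $e^{-\tau}$ we have
\begin{equation}\label{compl}
0\le\sum_ih^2(p_i,p_i^\theta)\le G+2\tau .
\end{equation}
In particular $\tau\le H$.

\emph{The restricted distribution.} Let $s'=\max(s-d,0)$. Under $Q$, each bit has conditional probability at least $2^{-b}$, and $W_T$ depends on $S^s$ only through $S_{s'+1}^s$. Therefore
\begin{equation*}
Q(W^t)\ge Q(W^{s'},S_{s'+1}^s,W_T)\ge Q(W^{s'})\,2^{-bwd}\,Q(W_T\mid S^s),
\end{equation*}
and $Q(W^{s'})\ge Q(W^s)$. The same holds for $Q^\circ$, and $Q^\circ(W_T\mid S^s)=Q(W_T\mid S^s)$. Thus
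\begin{equation}\label{recover}
\min\{Q(W_T\mid W^s),\,Q^\circ(W_T\mid W^s)\}\ge e^{-\tau}Q(W_T\mid S^s).
\end{equation}
The ratios $Q(S_T\mid W_T,S^s)/P(S_T\mid W_T,S^s)$ and $Q^\circ(W_T\mid W^s)/P(W_T\mid W^s)$ have mean at most one under $P$. So, except with probability $2e^{-\tau}$,
\begin{equation}\label{ratios}
\log\frac{P(W_T\mid S^s)}{Q(W_T\mid S^s)}\le G+\tau,\qquad\log\frac{Q^\circ(W_T\mid W^s)}{P(W_T\mid W^s)}\le\tau .
\end{equation}
Now apply \eqref{hell} twice in the filtration $(\mc G_i)$ with $\xi_i=W_i$, taking $a_i'$ to be first $Q(W_i=\cdot\mid W^{i-1})$ and then $P(W_i=\cdot\mid W^{i-1})$. Outside a further event of probability $2e^{-\tau}$,
\begin{align}
\sum_ih^2(q_i',q_i^\theta)&\le\log\frac{P(W_T\mid S^s)}{Q(W_T\mid W^s)}+2\tau\le H,\label{r1}\\
\sum_ih^2(q_i',q_i)&\le\log\frac{P(W_T\mid S^s)}{P(W_T\mid W^s)}+2\tau\le H,\label{r2}
\end{align}
where the last inequality in each line uses \eqref{recover} and \eqref{ratios}. Hence $\sum_ih^2(q_i,q_i^\theta)\le4H$.

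\emph{The cross term.} Define $g_i$ from $q_i$ and $q_i^\theta$ as in Lemma \ref{lem:point}. It is predictable both in $(\mc G_i)$ and in the full filtration. On $[0,1]$ we have $e^{-g}\le1-g/2$ and $e^g\le1+2g$. Applying Markov's inequality once in each filtration shows that, except with probability $2e^{-\tau}$,
\begin{equation*}
\frac12\sum_{i,x}p_i(x)g_i(x)\le\sum_ig_i(X_i)+\tau\le2\sum_{i,x}q_i'(x)g_i(x)+2\tau .
\end{equation*}
Since $q_i'\le2q_i+2(\sqrt{q_i'}-\sqrt{q_i})^2$, we have $\sum_xq_i'(x)g_i(x)\le2h^2(q_i,q_i^\theta)+2h^2(q_i',q_i)$. It follows that
\begin{equation}\label{cross}
\sum_{i,x}p_i(x)g_i(x)\le44H.
\end{equation}

\emph{The union bound.} Summing over grid schedules on $T$, by first choosing the initial values and then the changes, gives
\begin{equation*}
\sum_\theta e^{-\kappa(K+m_T(\theta))}\le(2^be^{-\kappa})^K(1+2^be^{-\kappa})^{nK}\le e .
\end{equation*}
There are at most $n^2$ windows, and each pair $(T,\theta)$ has exceptional probability at most $7e^{-\tau}$. The total is at most $7e\delta/40<\delta/2$. Outside another event of probability $\delta/2$, Markov's inequality gives $p_i(x)\le e^Bq_i(x)$ for all $i$ and $x$.

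On the remaining event, \eqref{compl} gives (i). The bounds hold for all $\theta$ at once, so we may take $\theta$ to be the realized restriction of $\hat\theta$ to $T$. Then $p_i^\theta=\hat p_i$, $q_i^\theta=\hat q_i\ge2^{-bw_X}\ge e^{-B}$ and $H=H_T$. Part (ii) follows from \eqref{compl}, \eqref{r1}, \eqref{r2}, \eqref{cross} and Lemma \ref{lem:point}.
\end{proof}

It remains to show that $\hat\theta$ fits well and changes rarely. The next lemma is deterministic. It says that the search can raise many alarms only if every rarely changing schedule can be substantially improved.

\begin{lemma}\label{lem:search}
Fix a data sequence, a window $T$ and a grid schedule $\theta$, and let $m=m_T(\theta)$. There exist an integer $F\ge0$ and a grid schedule $\theta'$ such that, with $A=b(F+m+2K)$,
\begin{align}
m_T(\theta')&\le m+2F, & G_T(\theta')&\le G_T(\theta)-5\kappa F,\label{patch}\\
m_T(\hat\theta)&\le A, & G_T(\hat\theta)&\le G_T(\theta)+11\kappa(A+m).\label{regret}
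\end{align}
\end{lemma}

\begin{proof}
In each context, the alarms divide time into \emph{epochs} and the refills divide it into \emph{phases}. The time of an alarm belongs to the epoch that it ends. Let $\ell_J(v)$ be the $\mathrm{Bern}(v)$ log-likelihood of the bits seen in this context during a time interval $J$. It is concave in $v$. After each update, $\Lambda_{u'}$ is the maximum of $\ell_J(u')-\ell_J(u)$ over intervals $J$ in the current epoch that end at the current time.

Let $F$ be the number of completed phases, over all contexts $k$, that lie in $T$ and on which $\theta_i(k)$ is constant. Consider one such phase, and call the constant $v$. Some alarm in the phase deletes $v$. For that alarm there are an interval $J$ in the phase and a point $u'$ with $\ell_J(u')>\ell_J(u)+5\kappa$. The point $u$ equals $v$ or lies between $v$ and $u'$, so concavity gives $\ell_J(v)\le\ell_J(u)$. Replacing $v$ by $u'$ on $J$ thus increases the log-likelihood by more than $5\kappa$ and adds at most two changes. Doing this in all $F$ phases gives $\theta'$ and proves \eqref{patch}.

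At most $m$ other completed phases lie in $T$, and at most two further phases per context meet $T$. Each phase has at most $b$ epochs. So at most $A$ epochs meet $T$, and $m_T(\hat\theta)\le A$.

In each context, cut $T$ at the ends of epochs and at the changes of $\theta$. This produces at most $A+m$ pieces in total. On one piece, let $u$ and $v$ be the values of $\hat\theta$ and $\theta$, and suppose $u\ne v$. An alarm step contributes at most $b\log2\le\kappa$ to their log-likelihood ratio. Let $J$ be the piece with that step removed, if there is one. Some monitored point has the form $u'=u+\alpha(v-u)$ with $\alpha\in[1/2,1]$. No alarm occurs in $J$, so by concavity
\begin{equation*}
\alpha\big(\ell_J(v)-\ell_J(u)\big)\le\ell_J(u')-\ell_J(u)\le5\kappa .
\end{equation*}
Each piece therefore contributes at most $11\kappa$ to $G_T(\hat\theta)-G_T(\theta)$, which proves \eqref{regret}.
\end{proof}

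Combining the lemmas gives the main guarantee.

\begin{theorem}\label{thm:main}
Let $P$ be any law on $\mc S^n$, let $\delta\in(0,1)$, and put $\lambda=\log(2nK/\delta)$. With probability at least $1-\delta$, simultaneously for all windows $T$ and all schedules $\theta$,
\begin{equation}\label{main}
\sum_{i\in T}\Big(\sqrt{\hat C(i)}-\sqrt{C(i)}\Big)^2\le c\,w_X\lambda^2\Big[G_T(\theta)^++\lambda\big(m_T(\theta)+K+wd\big)\Big],
\end{equation}
where $c$ is an absolute constant.
\end{theorem}

\begin{proof}
Round each value of $\theta$ toward $1/2$ to the next point of $\Gamma$. This does not increase $m_T$. It multiplies the probability of each bit by at least $1-2^{1-b}$, so it increases $G_T$ by at most $nw2^{2-b}\le1$. We may therefore assume that $\theta$ is a grid schedule.

Work on the event of Lemma \ref{lem:transfer}. Write $G=G_T(\theta)$ and $\tau=\tau_T(\theta)$, and take $m$, $F$, $A$ and $\theta'$ from Lemma \ref{lem:search}. By Lemma \ref{lem:transfer}(i) and \eqref{patch},
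\begin{equation*}
0\le G_T(\theta')+2\tau_T(\theta')\le G-5\kappa F+2\tau+4\kappa F .
\end{equation*}
Thus $\kappa F\le G+2\tau$, and so $\kappa A\le b(G+4\tau)$. By \eqref{regret},
\begin{equation}\label{Hbound}
H_T\le G+11\kappa(A+m)+5(\tau+\kappa A)\le cb\,(G^++\tau).
\end{equation}
Since $w\le K$, we have $b,\kappa\le c\lambda$, $B\le cw_X\lambda$ and $\tau\le c\lambda(m+K+wd)$. Lemma \ref{lem:transfer}(ii) now gives \eqref{main}.
\end{proof}

The theorem controls individual spikes of influence: at most $\mc E_T/\epsilon^2$ times in $T$ have $|\hat C(i)^{1/2}-C(i)^{1/2}|>\epsilon$. It also controls patterns. For any subset of $T$, even one chosen after seeing the data, the square roots of the estimated and true total influence on that subset differ by at most $\mc E_T^{1/2}$. Finally, the Cauchy--Schwarz inequality bounds the causality regret of \cite{sc18}, now taken against the true measure:
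\begin{equation}\label{l1}
\sum_{i\in T}|\hat C(i)-C(i)|\le2\Big(\mc E_T\sum_{i\in T}C(i)\Big)^{1/2}+\mc E_T .
\end{equation}

\section{Minimax Rates}

In this section the alphabets and $d$ are fixed, constants may depend on them, and the estimator uses the finest contexts. Let $\mc M(m,V,\gamma,I)$ be the set of laws of order-$d$ Markov chains whose transition matrices $M_1,\dots,M_n$ satisfy the following conditions:
\begin{itemize}
\item after at most $m$ terms are removed, $\sum_{i\ge2}\|M_i-M_{i-1}\|\le V$, where $\|\cdot\|$ is the largest absolute entry;
\item every transition probability is at least $\gamma$, where $\gamma=0$ is allowed;
\item the DI satisfies $\sum_i\E C(i)\le I$.
\end{itemize}
The difficulty of this class is governed by
\begin{equation}
\rho\triangleq1+m+\rho_V,\qquad\rho_V\triangleq\min\big\{(nV)^{1/2},\,(nV^2/\gamma)^{1/3}\big\},
\end{equation}
where the second entry is omitted if $\gamma=0$. We will use the fact that
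\begin{equation}\label{pos}
\E_P\big(\log(P/Q)\big)^+\le D(P\|Q)+1,
\end{equation}
which holds because the negative part has mean at most $\E_P[Q/P]\le1$.

We first make the amplification in Example \ref{ex} precise.

\begin{lemma}\label{lem:lower}
Divide $\{1,\dots,n\}$ into $N$ consecutive blocks of length $L$ or $L+1$, where $L=\lfloor n/N\rfloor$. In Example \ref{ex}, let $1/\nu$ be an integer with $L\nu\ge4$, and put $\eta=(L\nu)^{-1/2}$. Consider the $2^N$ laws in which $\eta_i$ is constant on each block and equal to $\pm\eta$. For any estimates $\tilde C(i)$ computed from the whole of $S^n$, one of these laws satisfies
\begin{equation*}
\E\sum_{i=1}^n|\tilde C(i)-C(i)|\ge c\beta\sqrt{nN}.
\end{equation*}
\end{lemma}

\begin{proof}
Let $\psi(\mu,v)$ be the relative entropy between signs with means $\mu$ and $v$. Then
\begin{equation}\label{psi}
\psi(\mu,v)\le\frac{(\mu-v)^2}{1-v^2},\qquad\frac{\partial\psi}{\partial v}=\frac{v-\mu}{1-v^2}.
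\end{equation}
Let $P^+$ and $P^-$ be two of the laws that differ only in one block, which starts at $s+1$ and on which they use $+\eta$ and $-\eta$. Expectations without a superscript are under $P^+$. The conditional mean of $U_i$ has modulus at most $1-\nu/2$, so the chain rule and \eqref{psi} give
\begin{equation}\label{klpair}
D(P^+\|P^-)\le2L\,\frac{(2\nu\eta)^2}{\nu/2}=16 .
\end{equation}

Evaluate the two filters on the same path, and put $\Delta_i=\pi_i^+-\pi_i^-$. Then $\Delta_{s+1}=2\nu\eta$. At later times in the block, \eqref{filter} gives
\begin{equation*}
\Delta_i=k_i\Delta_{i-1}+2\nu\eta,\qquad k_i=\frac{(1-\nu)^2}{(1+\sqrt\nu X_i\pi_{i-1}^+)(1+\sqrt\nu X_i\pi_{i-1}^-)}>0 .
\end{equation*}
We have $\log k_i\ge-4\nu-\sqrt\nu X_i(\pi_{i-1}^++\pi_{i-1}^-)$ and $\E[X_i\mid X^{i-1}]=\sqrt\nu\,\pi_{i-1}^+$. Hence $\E\log k_i\ge-6\nu$. For $i\ge s+1/\nu$ in the block, unrolling the recursion gives
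\begin{equation*}
\Delta_i\ge2\eta\cdot\nu\sum_{l=0}^{1/\nu-1}\ \prod_{j=i-l+1}^ik_j .
\end{equation*}
By concavity of the logarithm,
\begin{equation}\label{logdelta}
\E\log\Delta_i\ge\log(2\eta)-\nu\sum_{l=0}^{1/\nu-1}6\nu l\ge\log(2\eta)-3 .
\end{equation}

The two causal measures are $C^\pm(i+1)=\psi(\mu,\sqrt\nu\,\pi_i^\pm)$, with the same $\mu=\beta R_i+\sqrt\nu\,U_i$. For $|v|\le\sqrt\nu\le\beta/4$, the derivative in \eqref{psi} has constant sign and modulus at least $\beta/2$. Therefore $|C^+(i+1)-C^-(i+1)|\ge\beta\sqrt\nu\,\Delta_i/2$. Omitting the argument $i+1$, we obtain
\begin{align}
\E^+|\tilde C-C^+|+\E^-|\tilde C-C^-|
&\ge\E\Big[\min\Big\{1,\frac{P^-(S^n)}{P^+(S^n)}\Big\}\,|C^+-C^-|\Big]\label{tri}\\
&\ge\exp\Big(-17+\E\log\frac{\beta\sqrt\nu\,\Delta_i}{2}\Big)\label{jen}\\
&\ge e^{-20}\beta/\sqrt L,\label{last}
\end{align}
where \eqref{tri} uses the triangle inequality, \eqref{jen} uses Jensen's inequality with \eqref{pos} and \eqref{klpair}, and \eqref{last} uses \eqref{logdelta}. This applies to at least $L-1/\nu\ge3L/4$ times $i+1$ in each block. Averaging over the $2^N$ laws and summing over these times gives an average error of at least $cN\beta\sqrt L\ge c\beta\sqrt{nN}$.
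\end{proof}

We can now identify the minimax error.

\begin{theorem}\label{thm:minimax}
Let $|\mc X|\ge2$ and $|\mc Y|\ge4$. There are constants $c_0,c_1,c_2>0$ such that, whenever $c_0\max\{\rho,n\gamma\}\le I\le n$, the class $\mc M=\mc M(m,V,\gamma,I)$ satisfies
\begin{equation}
c_1\sqrt{I\rho}\ \le\ \inf_{\tilde C}\sup_{P\in\mc M}\E\sum_{i=1}^n|\tilde C(i)-C(i)|\ \le\ \sup_{P\in\mc M}\E\sum_{i=1}^n|\hat C(i)-C(i)|\ \le\ c_2\sqrt{I\rho}\,\log^3n .
\end{equation}
The infimum is over all estimators, including those that see the whole of $S^n$ and know $(m,V,\gamma,I)$.
\end{theorem}

\begin{proof}
\emph{Upper bound.} Let $P\in\mc M$ and $T=\{1,\dots,n\}$. We first find a schedule with
\begin{equation}\label{approx}
m_T(\theta)\le c\rho,\qquad\E\,G_T(\theta)^+\le c\rho .
\end{equation}
If $V=0$, use the true matrices. Otherwise put $\epsilon=V/\rho_V=\max\{(V/n)^{1/2},(V\gamma/n)^{1/3}\}$, which is at most one because $\rho\le n$. Start a new piece at each of the removed indices, and whenever the variation since the start of the current piece exceeds $\epsilon$. There are at most $1+m+V/\epsilon=\rho$ pieces. On a piece starting at $j$, use the matrix with entries $(1-\epsilon)M_j+\epsilon/|\mc S|$. These entries are within $2\epsilon$ of the true ones and are at least $\max\{\gamma,\epsilon/|\mc S|\}$. Bounding relative entropy by the $\chi^2$ divergence at each step gives
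\begin{equation*}
D(P\|Q_\theta)\le\frac{cn\epsilon^2}{\max\{\gamma,\epsilon\}}=c\rho_V .
\end{equation*}
Together with \eqref{pos}, this proves \eqref{approx}.

Apply Theorem \ref{thm:main} with $\delta=n^{-2}$. The expectation of $\mc E_T$ over the event of the theorem is at most $c\rho\log^3n$. By \eqref{l1} and Cauchy--Schwarz, this event contributes at most $c(I\rho\log^3n)^{1/2}+c\rho\log^3n$ to the expected error. Its complement contributes $O(1)$, by \eqref{moment}, Cauchy--Schwarz and $\hat C(i)\le bw_X$. Since $\rho\le I$, the upper bound follows.

\emph{Lower bound.} We use Lemma \ref{lem:lower}, filling any additional bits of $S_i$ with independent fair bits. These do not affect $C(i)$. For a small constant $c'\le1$, set
\begin{equation*}
N=\max\{m+1,\lfloor c'\rho_V\rfloor\},\qquad\beta^2=\frac I{16n},\qquad\nu_0=\max\Big\{\frac4L,\,4|\mc S|\gamma\Big\},\qquad\nu=\frac1{\lfloor1/\nu_0\rfloor}.
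\end{equation*}
Then $c\rho\le N\le\rho$. If $c_0$ is large enough, we have $\nu_0\le\nu\le2\nu_0\le\beta^2/16$, so the lemma applies and gives an error of at least $c\sqrt{I\rho}$.

It remains to check that the $2^N$ laws belong to $\mc M$. Their transition probabilities are at least $\nu/(4|\mc S|)\ge\gamma$. By \eqref{psi} we have $C(i)\le3\beta^2$, so the DI is at most $I$. The matrix changes at most $N-1$ times. If $N=m+1$, all of these changes may be removed. Otherwise $N\le c'\rho_V$, and the total variation is at most
\begin{equation*}
N\nu\eta=N\sqrt{\nu/L}\le c\Big(\frac{N^2}n+\sqrt{\frac{\gamma N^3}n}\Big)\le c\,(c'^2+c'^{3/2})\,V,
\end{equation*}
with $c$ independent of $c'$. This is at most $V$ when $c'$ is small.
\end{proof}

For $I=n$, which is no restriction when $X$ is binary, the minimax error is, up to logarithmic factors,
\begin{equation}
\sqrt{n(m+1)}+\min\big\{n^{3/4}V^{1/4},\ n^{2/3}V^{1/3}\gamma^{-1/6}\big\}.
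\end{equation}
When transition probabilities are bounded away from zero, the drift term is $n^{2/3}V^{1/3}$, the familiar rate for following a drifting mean. The slower rate takes over once $\gamma\le\sqrt{V/n}$. In the hard instances the complete distribution $p_i$ is known exactly, so the whole difficulty lies in the restricted distribution.

Our last result shows that the slower rate is the price of resolving single time points. Let $\hat\iota(i)\triangleq\log(\hat p_i(X_i)/\hat q_i(X_i))$.

\begin{proposition}\label{prop}
Let $P\in\mc M(m,V,\gamma,I)$ with $\rho\le n$, and let $T_1,\dots,T_N$ be a fixed partition of $\{1,\dots,n\}$ into windows. Then
\begin{equation}
\E\sum_{j=1}^N\Big|\sum_{i\in T_j}\big(\hat\iota(i)-C(i)\big)\Big|\le c\big(\sqrt{nN}+\rho\big)\log^3n .
\end{equation}
\end{proposition}

\begin{proof}
The variables $\iota(i)-C(i)$ are martingale differences. By \eqref{moment}, they contribute at most $c\sum_j|T_j|^{1/2}\le c\sqrt{nN}$. It remains to compare $\hat\iota$ with $\iota$. Take $T=\{1,\dots,n\}$ and $\delta=n^{-2}$.

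Let $a$ and $a'$ be distributions with $a'\ge e^{-B}$. For either sign $\sigma$,
\begin{equation}\label{mgf}
\sum_xa(x)\big(a(x)/a'(x)\big)^{\sigma/B}\le1+6h^2(a,a').
\end{equation}
For $\sigma=-1$, the left side is at most one by Jensen's inequality. For $\sigma=1$, the inequality $e^y\le1+y+y^2$ for $y\le1$ and \eqref{logsq} bound it by $1+3D(a\|a')/B$, and \eqref{lip} with $u'=v$ gives $D(a\|a')\le2Bh^2(a,a')$.

Fix a grid schedule $\theta$, let $p_i^\theta$ and $q_i^\theta$ be the complete and restricted distributions of $Q_\theta$, and fix signs $\sigma_i$ that are constant on each $T_j$. By \eqref{mgf} and Markov's inequality, except with probability $e^{-\tau_T(\theta)-N}$,
\begin{equation*}
\sum_{i=1}^n\sigma_i\log\frac{q_i(X_i)}{q_i^\theta(X_i)}\le B\Big(6\sum_{i=1}^nh^2(q_i,q_i^\theta)+\tau_T(\theta)+N\Big).
\end{equation*}
The same holds with $p$ in place of $q$. A union bound over $\theta$ and the $2^N$ sign patterns costs at most $\delta$. Now take $\theta=\hat\theta$ and the maximizing signs, and apply Lemma \ref{lem:transfer}(ii). With probability at least $1-2\delta$,
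\begin{equation*}
\sum_j\Big|\sum_{i\in T_j}\big(\hat\iota(i)-\iota(i)\big)\Big|\le cB(H_T+N).
\end{equation*}
By \eqref{Hbound} and \eqref{approx}, this event contributes at most $c(\rho\log^3n+N\log n)$ to the expectation, and $N\le\sqrt{nN}$. Its complement contributes $O(1)$, by \eqref{moment} and $|\hat\iota(i)|\le bw_X$.
\end{proof}

For example, take $m=0$, $\gamma=0$ and $V=1$. With windows of the classical length $n^{2/3}$, the total error of the window sums is $O(n^{2/3}\log^3n)$. For the individual values $C(i)$, every estimator has worst case total error of order at least $n^{3/4}$.

\section{Discussion}

The true sample path causal measure can be followed through abrupt changes and gradual drift by one online procedure, with no window length to choose and no assumption that the filter forgets. The procedure fits a single joint model and obtains both forecasts from it. This lets it use the observed past of $Y$ to learn the hidden Markov structure of $X$, while the rarity of its updates limits how much of that past reaches the restricted forecast.

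Several questions remain. The bounds in Theorem \ref{thm:minimax} differ by a power of $\log n$. The lower bound uses a four-letter cause, and we do not know the rate when both processes are binary. The estimator takes $n$ and the contexts as inputs, and its cost is exponential in $d$, as is that of the forward recursion for a known model. Its alarm threshold was chosen for the proof and has not been tuned on data. Finally, Lemma \ref{lem:transfer} uses nothing about the binary search except that its output is a predictable grid schedule, so any predictor with a better trade-off between fit and number of updates would improve the bounds directly.

\end{document}
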